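# Burst Allocation: Data-Aware Gradient Compression Beyond Fixed Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed SGD with error feedback slows down on Non-IID data. Lu et al. bounded this slowdown for $n$ workers with weights $p_i$ and fixed compression ratios summing to $B$, and obtained DAGC by minimizing their bound. We show that every fixed choice of ratios can be polynomially suboptimal. Keeping the algorithm, the compressors and the budget of each iteration unchanged, we give the budget to randomly chosen workers in bursts. The coefficient of the dominant heterogeneity term becomes $B^{-1}(\sum_i(p_i\ell_i)^{2/3})^{3/2}$, where $\ell_i=1$ for $B\ge1$ and $\ell_i=1+\lfloor\log_2 i\rfloor$ otherwise. This improves the DAGC coefficient by a factor of at least $n/\ell_n$ in the non-convex, convex and strongly convex cases. For equal weights, it improves the best previous coefficient for general relative compressors by $\sqrt n/\ell_n$. We also prove a lower bound for all sequences of ratios. For comparable weights, with $B\le1/2$ or $1\le B\ll n$, it matches our non-convex and convex coefficients, including the logarithm.**

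***Index Terms*—Distributed Machine Learning, Non-IID, Error Feedback, Communication Budget**

## I. Introduction

Distributed SGD with error feedback (D-EF-SGD) tolerates aggressive, biased compression, but it is sensitive to differences between the workers' data. Lu et al. [1], [2] asked how a communication budget should be divided among workers of different sizes. For fixed ratios $\delta_1,\dots,\delta_n$, their non-convex iteration bound is

$$
\mathcal O\Big(\frac{\bar\sigma^2}{\epsilon^2}+\frac{\sqrt n\,\Phi\,\zeta+\bar\sigma\sqrt{n/\delta_{\min}}}{\epsilon^{3/2}}+\frac{\sqrt n\,\Phi Z}{\epsilon}\Big)LF_0,
\qquad \Phi=\frac{\sum_i p_i/\sqrt{\delta_i}}{\sqrt{\delta_{\min}}}. \tag{1}
$$

Here $\zeta$ and $Z$ measure heterogeneity, and $\bar\sigma^2=\sigma^2\sum_ip_i^2$ is the aggregated noise. DAGC minimizes $\Phi$ subject to $\sum_i\delta_i=B$. For equal weights the resulting coefficient of $\zeta$ is $n^{3/2}/B$. The best coefficient we know for general relative compressors is $n/B$, due to Stich [3].

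We show that no fixed ratios improve on $n/B$. The obstacle is that a biased compressor may redirect a worker's whole error whenever it is applied, so the errors of all workers can swing together. A silent worker applies no compressor. We exploit this by keeping most workers silent and serving the others long enough to nearly empty their errors.

There are two technical challenges. First, with unequal weights the aggregate error has a large mean, so bounding its norm loses the gain. We absorb this mean into a virtual sequence that follows a momentum method. Second, for $B<1$ no error can be emptied in one iteration, and the remainders may still align. We control them with bursts whose lengths depend on the worker's rank.

We make three contributions.

- We give an allocation that depends only on $p_i$ and $B$ and meets the budget in every iteration.
- We improve all three convergence theorems of [1] under the assumptions listed in [2]. The coefficient of $\zeta$ falls by a factor $\Omega(n/\log n)$, and the intermediate noise term disappears.
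- We prove lower bounds on the actual iteration count, both for arbitrary sequences of ratios and for fixed ratios.

Sec. II fixes the setting and Sec. III gives the intuition. Sec. IV contains the results and proofs. Sec. V compares the bounds, Sec. VI discusses related work, and Sec. VII concludes.

## II. Preliminaries

**Distributed ML:** We minimize $f=\sum_{i=1}^np_if_i$ over $\mathbb R^d$, where $p_1\ge\dots\ge p_n>0$ and $\sum_ip_i=1$. We assume $f^*=\inf f>-\infty$ and write $\|p\|_r=(\sum_ip_i^r)^{1/r}$.

**Relative compressors:** A compressor with ratio $\delta\in(0,1]$ satisfies
$$\mathbb E\|\mathbf C_\delta(\mathbf u)-\mathbf u\|^2\le(1-\delta)\|\mathbf u\|^2,$$
conditionally on its input and the past. It may be biased or deterministic, as Top-$k$ is, and may differ between workers and iterations. Ratio zero means that nothing is sent: $\mathbf C_0=\mathbf 0$.

**Communication budget:** Worker $i$ uses ratio $\delta_{i,t}$ in iteration $t$. For an average ratio $\bar\delta\in(0,1]$, we require
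$$\sum_i\delta_{i,t}\le B:=n\bar\delta\qquad\text{for every }t. \tag{2}$$
As in [1], this constrains the total upload and not the individual links.

**Notation:** The symbol $\lesssim$ hides absolute constants, and $C$ denotes an absolute constant.

## III. Motivating Examples

This section is informal and is not used in the proofs. Consider equal weights and constant local gradients of norm $\zeta$ that sum to zero.

**Budget $B=1$:** With fixed ratios $1/n$, each error can grow to order $n\zeta$. If the compressors turn these errors together, their average swings by order $n\zeta$. Suppose instead that one random worker receives ratio $1$ in each iteration. The errors are just as large, but each is now a fixed vector times a random age. The ages are nearly uncorrelated, so the average fluctuates by only order $\sqrt n\,\zeta$.

**Budget $B<1$:** Serving one worker for $\ell/B$ iterations leaves about a fraction $e^{-\ell/2}$ of its old error. The remainders can add up coherently, which costs a factor $\sqrt n$. Taking $\ell\approx\log n$ compensates for this.

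## IV. Theoretical Analysis

We address the following question: **how fast can D-EF-SGD converge if its budget may be redistributed in every iteration?**

We state the assumptions and rates (Secs. IV-A and IV-B) and compare them with earlier rates (Sec. IV-C). We then give the lower bound (Sec. IV-D) and the allocation (Sec. IV-E). The proofs follow in Secs. IV-F and IV-G.

> **Algorithm 1: D-EF-SGD with ratios $\delta_{i,t}$**
>
> **Input:** $\mathbf x_0$, stepsize $\gamma$, errors $\mathbf e_0^i=\mathbf 0$. For $t=0,\dots,T-1$:
>
> 1. Each worker computes a stochastic gradient $\mathbf g_t^i$ at $\mathbf x_t$.
> 2. It uploads $\hat\Delta_t^i=\mathbf C_{\delta_{i,t}}(\mathbf e_t^i+\mathbf g_t^i)$ and sets $\mathbf e_{t+1}^i=\mathbf e_t^i+\mathbf g_t^i-\hat\Delta_t^i$.
> 3. The server broadcasts $\mathbf x_{t+1}=\mathbf x_t-\gamma\sum_ip_i\hat\Delta_t^i$.

### A. Regularity assumptions

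We use the assumptions of [1], as spelled out in [2].

1. Each $f_i$ is $L$-smooth.
2. In Theorems 2 and 3 only, each $f_i$ is convex, and $f$ is $\mu$-convex with a minimizer $\mathbf x_*$.
3. $\mathbf g_t^i=\nabla f_i(\mathbf x_t)+\xi_t^i$. Given the past, the $\xi_t^i$ are independent and have mean zero, with $\mathbb E\|\xi_t^i\|^2\le\sigma^2$.
4. $\|\nabla f_i(\mathbf x)\|^2\le\zeta^2+Z^2\|\nabla f(\mathbf x)\|^2$ for all $i$ and $\mathbf x$, where $Z\ge1$.

Let $F_0\ge f(\mathbf x_0)-f^*$ and $R_0\ge\|\mathbf x_0-\mathbf x_*\|$.

### B. Convergence rate of Algorithm 1

Put $\ell_i=1$ if $B\ge1$, and $\ell_i=1+\lfloor\log_2i\rfloor$ if $B<1$. Define

$$
V=\frac1B\Big(\sum_{i=1}^n(p_i\ell_i)^{2/3}\Big)^{3/2},\qquad
\tau=\frac{\ell_n}{\bar\delta},\qquad
\Lambda=1+\tau\min\Big\{1,\Big(\frac{BV}{\sqrt n}\Big)^{1/2}\Big\}.
$$

In Theorems 1–3, the ratios come from Algorithm 2, the relative compressors are arbitrary, and $c_0>0$ is a small absolute constant.

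**Theorem 1 (Non-convex rate).** There is a stepsize $\gamma\le c_0/(LZ\Lambda)$ for which
$$
\mathcal O\Big(\Big(\frac{\bar\sigma^2}{\epsilon^2}+\frac{\zeta V}{\epsilon^{3/2}}+\frac{Z\Lambda}{\epsilon}\Big)LF_0+\frac{\zeta\Lambda\sqrt{LF_0}}{\epsilon}\Big)
$$
iterations give $\mathbb E\|\nabla f(\mathbf x_{out})\|^2\le\epsilon$, where $\mathbf x_{out}$ is drawn uniformly from $\mathbf x_0,\dots,\mathbf x_{T-1}$.

**Theorem 2 (Convex rate, $\mu=0$).** There is a stepsize $\gamma\le c_0/(LZ\Lambda)$ for which
$$
\mathcal O\Big(\Big(\frac{\bar\sigma^2}{\epsilon^2}+\frac{\sqrt L\,\zeta V}{\epsilon^{3/2}}+\frac{LZ\Lambda}{\epsilon}\Big)R_0^2+\frac{\zeta\Lambda R_0}{\epsilon}\Big)
$$
iterations give $\mathbb Ef(\mathbf x_{out})-f^*\le\epsilon$, with the same output rule.

**Theorem 3 (Strongly convex rate, $\mu>0$).** There is a stepsize $\gamma\le c_0/(LZ\Lambda)$ for which
$$
\tilde{\mathcal O}\Big(\frac{\bar\sigma^2}{\mu\epsilon}+\frac{\sqrt L\,\zeta V}{\mu\sqrt\epsilon}+\frac{LZ\Lambda}{\mu}+\tau\Big)
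$$
iterations give $\mathbb Ef(\mathbf x_{out})-f^*\le\epsilon$, where $\mathbf x_t$ is output with probability proportional to $(1-\gamma\mu/2)^{-t}$.

Theorem 1 of [1] is printed with a function-value criterion. Its proof controls the squared gradient norm, which is the criterion used here.

### C. Analysis of the convergence rate

**Comparison with DAGC:** For any fixed positive ratios satisfying (2), Hölder's inequality gives $\sum_ip_i/\sqrt{\delta_i}\ge\|p\|_{2/3}/\sqrt B$. Since $\delta_{\min}\le B/n$,
$$\sqrt n\,\Phi\ \ge\ \frac{n\|p\|_{2/3}}B\ \ge\ \frac n{\ell_n}V. \tag{3}$$
The dominant heterogeneity term therefore improves by at least $n/\ell_n$ for all weights.

The other terms do not undo this gain. From $BV\le\ell_n\|p\|_{2/3}$, $\|p\|_{2/3}\ge1$ and $\ell_n^{3/2}\lesssim n^{1/4}$ we get $\Lambda\lesssim\sqrt n\,\Phi$. Hence every term of Theorem 1 is bounded by (1) throughout the nontrivial range $\epsilon\le2LF_0$. The same comparison holds for Theorem 2 when $\epsilon\le LR_0^2$, and for Theorem 3 up to logarithms.

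**Comparison with [3]:** For equal weights, [3] has the middle term $(\zeta/\bar\delta+\sigma/\sqrt{\bar\delta})\epsilon^{-3/2}$. Ours is at most $\zeta\ell_n/(\sqrt n\,\bar\delta\,\epsilon^{3/2})$. The price lies in the $1/\epsilon$ terms, which acquire a factor $\ell_n$ and a start-up cost. We also use smoothness and heterogeneity bounds for each worker, as [2] does, whereas [3] needs only averaged versions.

### D. The optimal compression ratios

Call an integer $k$ *admissible* if $k_0:=\max\{3,\lceil16B\rceil\}\le k\le n/2$. Put
$$V_k=\frac{k^{3/2}h_k\,p_{2k}}B,\qquad h_k=\begin{cases}\ln k,&B\le1/2,\\1,&B>1/2.\end{cases}$$

**Theorem 4 (Lower bound for all allocations).** Fix the weights, $B$, an admissible $k$, and $L,\zeta,F_0,R_0>0$. Let $\epsilon$ be sufficiently small. For each claim below there is an instance, with convex $f_i$, $\sigma=0$, $Z=3$ and deterministic relative compressors, on which the claim holds for every stepsize $\gamma\le1/L$.

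- *Arbitrary ratios.* For every sequence satisfying (2), even one chosen adaptively or at random, the guarantee of Theorem 1 requires $T\gtrsim LF_0\zeta V_k/\epsilon^{3/2}$. The guarantee of Theorem 2 requires $T\gtrsim\sqrt LR_0^2\zeta V_k/\epsilon^{3/2}$.
- *Fixed ratios.* For positive ratios that do not depend on $t$, both bounds hold with $k^2p_{2k}/B$ in place of $V_k$.

Suppose $B\le1/2$ or $B\ge1$. We always have $V\le\ell_n\sqrt n/B$. If $p_1\lesssim p_n$ and $k=\lfloor n/2\rfloor$ is admissible, the optimal coefficient is therefore
$$\Theta(\sqrt n\log n/B)\quad\text{for }B\le1/2,\qquad\Theta(\sqrt n/B)\quad\text{for }B\ge1,$$
while fixed ratios have coefficient $\Omega(n/B)$.

For general weights, $V\lesssim(\log n)^{3/2}\max_kV_k$ whenever the $2k_0$ largest workers hold at most half of the weight. Indeed, $(p_i\ell_i)^{2/3}/p_i$ is nondecreasing, so the indices $i>2k_0$ contribute at least half of $\sum_i(p_i\ell_i)^{2/3}$. For these indices, $p_i\ell_i\lesssim BV_{\lfloor i/2\rfloor}i^{-3/2}$, and summing gives the claim.

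### E. Burst allocation

Split the workers into groups $G_k=\{i\le n:2^k\le i<2^{k+1}\}$, $k\ge0$. For $i\in G_k$, put $\hat p_i=p_{2^k}$ and
$$q_i=\frac{(\hat p_i\ell_i)^{2/3}}{2A}+\frac1{2n},\qquad A=\sum_j(\hat p_j\ell_j)^{2/3},\qquad\bar\delta_i=Bq_i.$$

> **Algorithm 2: Burst allocation**
>
> **If $B\ge1$:** In each iteration, draw $\lfloor B\rfloor$ workers independently from $q$. Each worker drawn receives ratio $1$.
>
> **If $B<1$:** Give group $G_k$ the budget $\beta_k=\sum_{i\in G_k}\bar\delta_i$. Divide its time into slots of $b_k=\lceil(k+1)/\beta_k\rceil$ iterations. At the start of each slot, draw a uniform member of $G_k$. It receives ratio $\beta_k$ throughout the slot.
>
> All other ratios are zero.

The draws are independent of each other, of the past and of the current gradients. Constraint (2) holds surely. The exponent $2/3$ of DAGC reappears, but it now governs the time-averaged ratios.

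### F. Proof of Theorems 1, 2, 3

We assign each worker a rate $\pi_i$ and a time scale $\tau_i$.

- If $B\ge1$, let $\pi_i=1-(1-q_i)^{\lfloor B\rfloor}$, $\tau_i=1/\pi_i$ and $\kappa_i=1-\pi_i$.
- If $B<1$ and $i\in G_k$, define $\pi_i$ by $(1-\pi_i)^{b_k}=1-1/|G_k|$, and let $\tau_i=|G_k|b_k$ and $\kappa_i=1$.

**Lemma 1.** We have $1/\pi_i\le\tau_i\le5\tau$, $V\le\Lambda$, and
$$\sum_i\hat p_i^2\kappa_i\tau_i^2\lesssim V^2,\qquad\sum_ip_i\tau_i^2\lesssim\Lambda^2,\qquad\sum_i\hat p_i^2\Big(\tau_i+\frac{\ell_n}{\bar\delta_i}\Big)\lesssim\Lambda\|p\|_2^2.$$

*Proof.* We first check that
$$\tau_i\le1+2\ell_i/\bar\delta_i,\qquad\kappa_i\tau_i^2\le4\ell_i^2/\bar\delta_i^2.$$
For $B\ge1$, put $s=\lfloor B\rfloor q_i\ge\bar\delta_i/2$. Then $1-\pi_i\le e^{-s}$, and we use $(1-e^{-s})^{-1}\le1+1/s$ and $e^{-s}(1-e^{-s})^{-2}\le s^{-2}$. For $B<1$, use $\beta_k=|G_k|\bar\delta_i$ and $b_k\le2\ell_i/\beta_k$. In this case Bernoulli's inequality gives $\pi_i\ge1/\tau_i$.

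Since $p_i\le\hat p_i\le p_{\lceil i/2\rceil}$ and $\ell_i\le2\ell_{\lceil i/2\rceil}$, we have $\|\hat p\|_2\lesssim\|p\|_2$ and $A\lesssim(BV)^{2/3}$. The two parts of $q_i$ give
$$\sum_i\hat p_i^2\ell_i^2/\bar\delta_i^2\le4A^3/B^2\lesssim V^2,\qquad\ell_n/\bar\delta_i\le2\tau.$$
This proves the first sum bound and $\tau_i\le5\tau$.

Let $\rho=\min\{1,BV/\sqrt n\}$. Then $\Lambda=1+\tau\sqrt\rho$ and $\tau\rho=\min\{\tau,\ell_n\sqrt nV\}\ge V$, so $V\le\Lambda$. The last display, Cauchy–Schwarz and $\|p\|_2\ge n^{-1/2}$ yield
$$\sum_i\frac{p_i\ell_i}{\bar\delta_i}\lesssim\tau\rho,\qquad\ell_n\sum_i\frac{\hat p_i^2}{\bar\delta_i}\lesssim\min\{\tau\|p\|_2^2,\ \ell_nV\|p\|_2\}\le\tau\rho\|p\|_2^2.$$
The first estimate gives $\sum_ip_i(\ell_i/\bar\delta_i)^2\lesssim\tau^2\rho$. The remaining two sum bounds follow. ∎

Define the predictable part of the errors, and the deviation from it, by
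$$\mathbf m_0^i=\mathbf 0,\qquad\mathbf m_{t+1}^i=(1-\pi_i)\big(\mathbf m_t^i+\nabla f_i(\mathbf x_t)\big),\qquad\mathbf W_t=\sum_ip_i(\mathbf e_t^i-\mathbf m_t^i).$$
Let $a_t=(\zeta^2+Z^2\|\nabla f(\mathbf x_t)\|^2)^{1/2}$. For a horizon $T$ and $1\le\lambda\le e^{1/(40\tau)}$, write
$$[\![\mathbf z]\!]=\sum_{t<T}\lambda^t\,\mathbb E\|\mathbf z_t\|^2,\qquad S=\sum_{t<T}\lambda^t.$$
All second moments below are finite, by induction on $t$.

**Lemma 2.** $[\![\mathbf W]\!]\lesssim V^2[\![a]\!]+\Lambda\bar\sigma^2S$.

*Proof.* Put
$$Q_t^i=\sum_{s<t}e^{-(t-s)/(4\tau_i)}(\tau_i\mathbb Ea_s^2+\sigma^2).$$
For $s\le t$,
$$Q_s^i\le e^{(t-s)/(4\tau_i)}Q_t^i. \tag{4}$$
Since $\lambda\le e^{1/(8\tau_i)}$, we have $\sum_{t<T}\lambda^tQ_t^i\le8\tau_i(\tau_i[\![a]\!]+\sigma^2S)$. By Lemma 1, it suffices to prove
$$\mathbb E\|\mathbf W_t\|^2\lesssim\sum_i\hat p_i^2\Big(\kappa_iQ_t^i+\sigma^2\tau_i+\frac{\sigma^2\ell_n}{\bar\delta_i}\Big). \tag{5}$$
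Conditionally on the past and the current draws, every $\alpha>0$ satisfies
$$\mathbb E\|\mathbf e_t^i+\mathbf g_t^i\|^2\le(1+\alpha)\|\mathbf e_t^i\|^2+(1+1/\alpha)a_t^2+\sigma^2. \tag{6}$$

• *The case $B\ge1$.* Let $\chi_t^i$ indicate that worker $i$ is drawn, and put $\mathbf u_t^i=\mathbf e_t^i+\mathbf g_t^i$. Then $\mathbf e_{t+1}^i=(1-\chi_t^i)\mathbf u_t^i$. Inequality (6) with $\alpha=\pi_i/2$ gives $\mathbb E\|\mathbf u_t^i\|^2\lesssim Q_{t+1}^i$. Unrolling the recursions gives
$$\mathbf W_t=\sum_{s<t}\sum_ip_i(1-\pi_i)^{t-1-s}\big[(1-\pi_i)\xi_s^i-(\chi_s^i-\pi_i)\mathbf u_s^i\big].$$
Terms with different $s$ are orthogonal in $L^2$.

The covariance matrix $\Gamma$ of $(\chi_s^i)_i$ has nonpositive off-diagonal entries, because $1-q_i-q_j\le(1-q_i)(1-q_j)$. Hence, for every $z\in\mathbb R^n$,
$$z^\top\Gamma z\le z^\top\Gamma z+|z|^\top\Gamma|z|\le2\sum_i\pi_i(1-\pi_i)z_i^2.$$
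Applying this to each coordinate gives
$$\mathbb E\|\mathbf W_t\|^2\lesssim\sum_ip_i^2\sum_{s<t}(1-\pi_i)^{2(t-1-s)}\big(\sigma^2+\pi_i\kappa_iQ_{s+1}^i\big).$$
Now (4) gives (5).

• *The case $B<1$.* Fix a group $G=G_k$ of size $N$. We drop the indices from $b,\beta,\hat p,\pi,Q_t$, which are constant on $G$. Its time scale is $Nb$. Let $I_j$ be the worker drawn for slot $j$, and let $\theta=(1-\beta)^b\le e^{-(k+1)}$.

*Individual errors.* Let $U_j=N^{-1}\sum_{i\in G}\mathbb E\|\mathbf e_{jb}^i\|^2=\mathbb E\|\mathbf e_{jb}^{I_j}\|^2$. Iterating (6) over one slot with $\alpha=1/(4Nb)$ gives
$$U_{j+1}\le e^{1/(4N)}\Big(1-\frac{1-\theta}N\Big)U_j+C\sum_{s=jb}^{(j+1)b-1}(Nb\,\mathbb Ea_s^2+\sigma^2).$$
The coefficient of $U_j$ is at most $e^{-1/(4N)}$, so $U_j\lesssim Q_{jb}$. For $jb<t\le(j+1)b$, using $\alpha=1/b$ instead gives
$$\mathbb E\|\mathbf e_t^{I_j}\|^2\lesssim(1-\beta)^{t-jb}Q_{jb}+b\sum_{s=jb}^{t-1}\mathbb Ea_s^2+\frac{\sigma^2}\beta. \tag{7}$$

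*The group recursion.* Let $\mathbf z_t$, $\mathbf m_t$ and $\mathbf d_t$ be the $p$-weighted sums over $G$ of $\mathbf e_t^i-\mathbf m_t^i$, $\mathbf m_t^i$ and $\nabla f_i(\mathbf x_t)$. Silent workers only accumulate gradients. With $I=I_j$ and $jb<t\le(j+1)b$, we therefore have
$$\mathbf z_t=\Big(1-\frac1N\Big)\mathbf z_{jb}+\eta_j+\sum_{s=jb}^{t-1}\sum_{i\in G\setminus\{I\}}p_i\xi_s^i+\mathbf J_t, \tag{8}$$
where $\eta_j=N^{-1}\sum_{i\in G}p_i\mathbf e_{jb}^i-p_I\mathbf e_{jb}^I$ and
$$\mathbf J_t=p_I\mathbf e_t^I+\sum_{s=jb}^{t-1}\big[(1-(1-\pi)^{t-s})\mathbf d_s-p_I\nabla f_I(\mathbf x_s)\big]-\big[(1-\pi)^{t-jb}-(1-\pi)^b\big]\mathbf m_{jb}.$$

Each summand in the middle has norm at most $2\hat pa_s$, because $1-(1-\pi)^{t-s}\le1/N$. The last term vanishes at the end of the slot. At other times its norm is at most $\|\mathbf m_{jb}\|/N$, whose second moment is $\lesssim\hat p^2Q_{jb}$ by Cauchy–Schwarz. Thus (7) gives
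$$\mathbb E\|\mathbf J_t\|^2\lesssim\hat p^2\Big(Q_t+\frac{\sigma^2}\beta\Big),\qquad
\mathbb E\|\mathbf J_{(j+1)b}\|^2\lesssim\hat p^2\Big(\theta Q_{jb}+b\sum_{s=jb}^{(j+1)b-1}\mathbb Ea_s^2+\frac{\sigma^2}\beta\Big). \tag{9}$$

*Summing over slots and groups.* Unroll (8) as $\mathbf z_t=\mathbf M_t^k+\mathbf R_t^k$, where
$$\mathbf R_t^k=\mathbf J_t+\sum_{h<j}(1-1/N)^{j-h}\mathbf J_{(h+1)b}$$
and $\mathbf M_t^k$ collects the $\eta_h$ and the noise terms. By (4),
$$\sum_{h\le j}(1-1/N)^{j-h}Q_{hb}\lesssim NQ_t. \tag{10}$$

Each $\eta_h$ has mean zero given the past and the other groups' current draws. Each noise term has mean zero given the past, the current draws and the other workers' noise. These increments are therefore pairwise orthogonal, also across groups. Since $\mathbb E\|\eta_h\|^2\le\hat p^2U_h$, inequality (10) gives
$$\mathbb E\Big\|\sum_k\mathbf M_t^k\Big\|^2\lesssim\sum_i\hat p_i^2(Q_t^i+\tau_i\sigma^2).$$

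The coefficients in $\mathbf R_t^k$ sum to at most $N$. Also, $(1-1/N)^{j-h}\lesssim e^{-(t-s)/(Nb)}$ for $s$ in slot $h$. Cauchy–Schwarz, (9) and (10) give
$$\mathbb E\|\mathbf R_t^k\|^2\lesssim\hat p^2\Big((\theta N^2+1)Q_t+\frac{N^2\sigma^2}\beta\Big)=\sum_{i\in G_k}\hat p_i^2\Big(\omega_kQ_t^i+\frac{\sigma^2}{\bar\delta_i}\Big),$$
where $\omega_k=\theta N+1/N$. We have $\theta N\le(2/e)^k$, and $N=2^k$ in all groups but the last. Hence $\sum_k\omega_k\lesssim1$. There are $\ell_n$ groups, so Minkowski's inequality and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_k\mathbf R_t^k\Big\|^2\lesssim\sum_i\hat p_i^2\Big(Q_t^i+\frac{\ell_n\sigma^2}{\bar\delta_i}\Big).$$
This proves (5). ∎

The virtual sequence of [4] removes the whole error. We remove only the deviation:
$$\mathbf y_t=\mathbf x_t-\gamma\mathbf W_t.$$
Set $\mathbf x_s=\mathbf x_0$ for $s<0$. Let $w_{i,r}=p_i\pi_i(1-\pi_i)^r$ for $r\ge0$, so that $\sum_rw_{i,r}=p_i$. Substitution gives $\mathbf y_{t+1}=\mathbf y_t-\gamma\sum_ip_i(\mathbf m_t^i+\mathbf g_t^i-\mathbf m_{t+1}^i)$, that is,
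$$\mathbf y_{t+1}=\mathbf y_t-\gamma\Big(\mathbf v_t-\mathbf c_t+\sum_ip_i\xi_t^i\Big), \tag{11}$$
where
$$\mathbf v_t=\sum_{i,r}w_{i,r}\nabla f_i(\mathbf x_{t-r}),\qquad\mathbf c_t=\sum_ip_i(1-\pi_i)^{t+1}\nabla f_i(\mathbf x_0).$$
Let $K_t=\sum_{i,r}w_{i,r}\mathbb E\|\mathbf y_t-\mathbf x_{t-r}\|^2$. By smoothness and Jensen's inequality,
$$\mathbb E\|\mathbf v_t-\nabla f(\mathbf y_t)\|^2\le L^2K_t. \tag{12}$$
Finally, put
$$\mathcal K=\sum_{t<T}\lambda^tK_t,\quad\mathcal G=[\![\nabla f(\mathbf y)]\!],\quad H=\gamma\bar\sigma^2+L\gamma^2V^2\zeta^2,\quad D=\gamma\Lambda a_0.$$

**Lemma 3.** If $\gamma\le c_0/(LZ\Lambda)$, then $\gamma\sum_t\lambda^t\|\mathbf c_t\|\lesssim D$, $\gamma^2[\![\mathbf c]\!]\lesssim D^2$, and
$$L^2\big(\mathcal K+\gamma^2[\![\mathbf W]\!]\big)\le\frac{\mathcal G}{32}+CL\Big(HS+\frac{D^2}\gamma\Big). \tag{13}$$

*Proof.* Since $(1-\pi_i)\lambda\le e^{-7\pi_i/8}$, Lemma 1 gives
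$$\sum_{i,r}w_{i,r}\lambda^rr^j\lesssim\Lambda^j\quad(j=0,1,2),\qquad\sum_t\lambda^t\|\mathbf c_t\|\lesssim\Lambda a_0.$$
As $\|\mathbf c_t\|\le a_0$, we also have $[\![\mathbf c]\!]\lesssim\Lambda a_0^2$. This proves the first two claims.

Insert $[\![a]\!]\le\zeta^2S+2Z^2\mathcal G+2Z^2L^2\gamma^2[\![\mathbf W]\!]$ into Lemma 2. Since $V\le\Lambda$, the last term can be absorbed for small $c_0$, which leaves
$$[\![\mathbf W]\!]\lesssim Z^2\Lambda^2\mathcal G+(V^2\zeta^2+\Lambda\bar\sigma^2)S.$$
By (11), omitting terms with negative indices on the right,
$$\mathbb E\|\mathbf y_t-\mathbf x_{t-r}\|^2\le3\gamma^2\Big(r\sum_{s=t-r}^{t-1}\mathbb E\|\mathbf v_s-\mathbf c_s\|^2+r\bar\sigma^2+\mathbb E\|\mathbf W_{t-r}\|^2\Big).$$
Sum with weights $\lambda^tw_{i,r}$ and use (12):
$$\mathcal K\lesssim\gamma^2\big(\Lambda^2(\mathcal G+L^2\mathcal K+\Lambda a_0^2)+\Lambda\bar\sigma^2S+[\![\mathbf W]\!]\big).$$
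Absorbing $\mathcal K$ and using $\gamma L\Lambda\le c_0$, we bound the left side of (13) by $Cc_0^2\mathcal G+CL(HS+D^2/\gamma)$. A small $c_0$ completes the proof. ∎

Write $\tilde F_t=\mathbb Ef(\mathbf y_t)-f^*$. We treat $\mathbf c_t$ as a summable gradient error, in the manner of [5].

**Proof of Theorem 1.** Take $\lambda=1$. Smoothness, (11), (12), $\gamma L\le1/2$ and $\|\nabla f\|^2\le2L(f-f^*)$ give
$$\tilde F_{t+1}\le\tilde F_t-\frac\gamma2\mathbb E\|\nabla f(\mathbf y_t)\|^2+\frac\gamma2L^2K_t+\gamma\|\mathbf c_t\|\sqrt{2L\tilde F_t}+L\gamma^2(\|\mathbf c_t\|^2+\bar\sigma^2).$$
Let $F_{\max}=\max_{t\le T}\tilde F_t$. Sum up to any $T'\le T$ and apply Lemma 3 with that horizon:
$$\tilde F_{T'}+\frac\gamma4\sum_{t<T'}\mathbb E\|\nabla f(\mathbf y_t)\|^2\le F_0+C\big(\gamma LHT+LD^2+D\sqrt{LF_{\max}}\big).$$
Maximizing over $T'$ and using Young's inequality shows that $F_{\max}$, and then $\gamma\mathcal G$, are $\lesssim F_0+LD^2+\gamma LHT$.

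Since $a_0^2\le\zeta^2+2Z^2LF_0$, we have $LD^2\lesssim F_0$ when $\gamma\Lambda\zeta\le\sqrt{F_0/L}$. Moreover, $[\![\nabla f(\mathbf x)]\!]\le2\mathcal G+2L^2\gamma^2[\![\mathbf W]\!]$. By (13),
$$\mathbb E\|\nabla f(\mathbf x_{out})\|^2\lesssim\frac{F_0}{\gamma T}+L\gamma\bar\sigma^2+L^2\gamma^2V^2\zeta^2.$$
Choose $\gamma$ to be a small constant times
$$\min\Big\{\frac1{LZ\Lambda},\ \frac\epsilon{L\bar\sigma^2},\ \frac{\sqrt\epsilon}{LV\zeta},\ \frac{\sqrt{F_0/L}}{\Lambda\zeta}\Big\},$$
and take $T=\lceil CF_0/(\gamma\epsilon)\rceil$. ∎

**Proof of Theorems 2 and 3.** Convexity and smoothness give
$$\langle\nabla f_i(\mathbf x),\mathbf y-\mathbf x_*\rangle\ge f_i(\mathbf y)-f_i(\mathbf x_*)-\tfrac L2\|\mathbf y-\mathbf x\|^2.$$
Hence $\mathbb E\langle\mathbf v_t,\mathbf y_t-\mathbf x_*\rangle\ge\tilde F_t-LK_t/2$. By (12), $\mathbb E\|\mathbf v_t\|^2\le4L\tilde F_t+2L^2K_t$. Let $X_t=\mathbb E\|\mathbf y_t-\mathbf x_*\|^2$, so that $\tilde F_t\ge\mu X_t/2$. For $\gamma L\le1/16$, (11) gives
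$$X_{t+1}\le\Big(1-\frac{\gamma\mu}2\Big)X_t-\frac\gamma2\tilde F_t+2\gamma LK_t+2\gamma\|\mathbf c_t\|\sqrt{X_t}+2\gamma^2\|\mathbf c_t\|^2+\gamma^2\bar\sigma^2.$$

Take $\lambda=(1-\gamma\mu/2)^{-1}$, which is allowed if $\gamma\mu\le1/(40\tau)$. Let $Y=\max_{t\le T}\lambda^tX_t$. Multiply by $\lambda^{t+1}$, sum, and use Lemma 3 with $\mathcal G\le2L\sum_t\lambda^t\tilde F_t$. For every $T'\le T$,
$$\lambda^{T'}X_{T'}+\frac\gamma4\sum_{t<T'}\lambda^t\tilde F_t\le R_0^2+C\big(\gamma HS+D^2+D\sqrt Y\big).$$
As before, $\gamma\sum_{t<T}\lambda^t\tilde F_t\lesssim R_0^2+D^2+\gamma HS$. Here $D^2\le\gamma^2\Lambda^2\zeta^2+R_0^2$. Smoothness also gives $\mathbb Ef(\mathbf x_t)-f^*\le2\tilde F_t+L\gamma^2\mathbb E\|\mathbf W_t\|^2$. With (13), we obtain
$$\mathbb Ef(\mathbf x_{out})-f^*\lesssim\frac{R_0^2+\gamma^2\Lambda^2\zeta^2}{\gamma S}+\gamma\bar\sigma^2+L\gamma^2V^2\zeta^2.$$

Let $\gamma_0=\min\{1/(LZ\Lambda),\ \epsilon/\bar\sigma^2,\ \sqrt{\epsilon/L}/(V\zeta)\}$.

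- For $\mu=0$, we have $S=T$. Take $\gamma$ to be a small constant times $\min\{\gamma_0,R_0/(\Lambda\zeta)\}$, and $T=\lceil CR_0^2/(\gamma\epsilon)\rceil$.
- For $\mu>0$, we have $S\ge e^{\gamma\mu(T-1)/2}$. Take $\gamma$ to be a small constant times $\min\{\gamma_0,1/(\mu\tau)\}$, and $T=\big\lceil\frac C{\gamma\mu}\log\big(2+\frac{R_0^2+\zeta^2/L^2}{\gamma\epsilon}\big)\big\rceil$. ∎

### G. Proof of Theorem 4

Auxiliary notation is local to this subsection. The instance is deterministic, so it suffices to treat each realized sequence of ratios. We begin with arbitrary ratios and the criterion of Theorem 1. Thus we assume $\sum_{t<T}\|\nabla f(\mathbf x_t)\|^2\le T\epsilon$.

**The instance.** Put
$$h=h_k,\qquad u=\Big\lfloor\frac{hk}{16B}\Big\rfloor\ge1,\qquad a=\zeta p_{2k},\qquad g=2\sqrt\epsilon,\qquad\eta=\frac g{ak}.$$
For small $\epsilon$ we have $\eta\le1/2$. Let $\mathbf w_1,\dots,\mathbf w_k$ be the unit vertices of a regular simplex centered at zero. Let $\mathbf o,\mathbf o_0,\mathbf o_1,\dots$ be orthonormal and orthogonal to the simplex. The vector $\mathbf o_m$ belongs to the *block* of iterations $mu,\dots,(m+1)u-1$, and we take enough blocks to cover the claimed bound. Write $\mathbf x=s\mathbf o+\mathbf x^\perp$ and $\mathbf v_j=\eta\mathbf o+\sqrt{1-\eta^2}\,\mathbf w_j$.

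For $j\le k$, worker $2j$ is a *test worker*, with $f_{2j}(\mathbf x)=(a/p_{2j})\langle\mathbf v_j,\mathbf x\rangle$. The other workers have total weight $P\ge1/2$, and each has the objective $\frac L{4P}(\|\mathbf x^\perp\|^2+\min\{s,0\}^2)$. Then
$$f(\mathbf x)=gs+\tfrac L4\big(\|\mathbf x^\perp\|^2+\min\{s,0\}^2\big),\qquad f^*=-g^2/L.$$
All $f_i$ are convex and $L$-smooth. Test gradients have norm at most $\zeta$, and the others satisfy $\|\nabla f_i\|^2\le8g^2+8\|\nabla f\|^2$. Start at $\mathbf x_0=s_0\mathbf o$ with $s_0=F_0/(2g)$. For small $\epsilon$, Assumption 4 holds with $Z=3$, and $f(\mathbf x_0)-f^*\le F_0$.

A worker is *active* when its ratio $\delta$ is positive. An active test worker $j$ uses, in iteration $t$,
$$\mathbf C_\delta(\mathbf z)=\mathbf z-\sqrt{1-\delta}\,\|\mathbf z\|\,\frac{\mathbf v_j+\mathbf o_{\lfloor t/u\rfloor}}{\sqrt2}.$$
The other workers use the identity when active. Both maps are relative compressors.

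**The test errors.** By induction,
$$\bar{\mathbf e}_j(t):=p_{2j}\mathbf e_t^{2j}/a=z_j(t)\mathbf v_j+c_j(t)\mathbf o_m,\qquad0\le c_j(t)\le z_j(t),$$
where $m$ is the block of the worker's last activity, and $c_j=0$ before its first activity. Consequently $\|\bar{\mathbf e}_j(t)\|\le t$ and
$$\|\bar{\mathbf e}_j\|+1/\sqrt2\le\|\bar{\mathbf e}_j+\mathbf v_j\|\le\sqrt2\,(z_j+1). \tag{14}$$

Let $S_j(t)=t-z_j(t)\le t$, and let $\bar S$ be the average of the $S_j$. The weighted messages of test worker $j$ before time $t$ sum to $a(S_j(t)\mathbf v_j-c_j(t)\mathbf o_m)$. By (14), $S_j$ is nondecreasing, and it is constant during silence. If the worker is active in iteration $t-1$, then $z_j(t)\le t/\sqrt2$, so
$$S_j(t)\ge t/4. \tag{15}$$

Let $\mathbf n_t$ be the weighted sum of the other workers' messages, with $\mathbf n_t=\mathbf 0$ for $t<0$. Each of their gradients is sent at most once, so
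$$\sum_{r<t}\|\mathbf n_r^\perp\|\le\frac L2\sum_{r<t}\|\mathbf x_r^\perp\|. \tag{16}$$

The next lemma shows that progress along $\mathbf o$ forces movement in the other directions.

**Lemma 4.** For $t\ge1$ and $t_0=\max\{0,t-2u\}$,
$$\gamma a\sqrt k\,\big(\bar S(t)-\bar S(t_0)\big)\lesssim\|\mathbf x_t^\perp\|+\|\mathbf x_{t_0}^\perp\|+\gamma\sum_{r=t-3u}^{t-1}\|\mathbf n_r^\perp\|. \tag{17}$$

*Proof.* Let $E$ be the right side, let $D_j=S_j(t)-S_j(t_0)$, and let $\bar D$ be the average of the $D_j$. Let $\mathcal A$ be the set of test workers active at some time in the window $t_0,\dots,t-1$.

Since $\|\sum_jD_j\mathbf w_j\|^2=\frac k{k-1}\sum_j(D_j-\bar D)^2$, projecting $\mathbf x_t-\mathbf x_{t_0}$ onto the span of the simplex gives
$$\gamma a\Big(\sum_j(D_j-\bar D)^2\Big)^{1/2}\lesssim E. \tag{18}$$
The window meets at most three blocks, none of which starts before $t-3u$. No iterate or message has an $\mathbf o_m$ component before block $m$. Adding the coordinates of $\mathbf x_t$ for these blocks, and using $c_j\ge0$, gives
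$$\gamma a\sum_{j\in\mathcal A}c_j(t)\lesssim E. \tag{19}$$

Call a test worker *starved* if its ratios in the window sum to at most $h/2$. The window's budget is at most $2uB\le hk/8$, so at least $3k/4$ test workers are starved. For these workers,
$$\Pi_j:=\prod_{r=t_0}^{t-1}\sqrt{1-\delta_{2j,r}}\ge k^{-1/2}.$$
If $h=\ln k$, this follows from $\sqrt{1-\delta}\ge e^{-\delta}$ for $\delta\le1/2$. If $h=1$, then in fact $\Pi_j^2\ge1-\sum_r\delta_{2j,r}\ge1/2$.

Let $j\in\mathcal A$ be last active at $t'$ in the window. Then $D_j\le z_j(t_0)+t'+1-t_0$, and (14) gives
$$c_j(t)=\frac{\|\bar{\mathbf e}_j(t'+1)\|}{\sqrt2}\ge\frac{\Pi_j}2\big(z_j(t_0)+t'+1-t_0\big)\ge\frac{\Pi_jD_j}2. \tag{20}$$

If at least $k/4$ indices have $D_j\le\bar D/2$, then (18) proves (17). Otherwise at least $k/2$ starved workers have $D_j>\bar D/2$. They belong to $\mathcal A$, and (20) gives $\sum_{j\in\mathcal A}c_j(t)\ge\sqrt k\,\bar D/8$. Now (19) proves (17). ∎

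**Counting iterations.** Let $t_*$ be the first time with $s_t<s_0/2$. Before that time $\|\nabla f(\mathbf x_t)\|^2\ge4\epsilon$, so $t_*\le T/4$. For $t\le t_*$ we have $s_t=s_0-\gamma g\bar S(t)$. Some test worker is active in iteration $t_*-1$. With $S_*=\bar S(t_*)$, this and (15) give
$$\gamma S_*\ge\frac{F_0}{16\epsilon},\qquad S_*\le t_*\le4kS_*. \tag{21}$$
Since $\gamma\le1/L$, we have $t_*\ge2u$ for small $\epsilon$. Hence $t_*+2u\le2t_*<T$.

Sum (17) over $1\le t\le t_*+2u$. The differences of $\bar S$ telescope to at least $2uS_*$. On the right, use (16), $\frac L2\|\mathbf x_t^\perp\|\le\|\nabla f(\mathbf x_t)\|$ and Cauchy–Schwarz. This gives
$$\gamma La\sqrt k\,uS_*\lesssim(1+\gamma Lu)\sqrt{t_*T\epsilon}. \tag{22}$$

- If $\gamma Lu\le1$, then (21) and (22) give $T\gtrsim LF_0a\sqrt k\,u/\epsilon^{3/2}$. This is the claim, because $a\sqrt k\,u\ge\zeta V_k/32$.
- If $\gamma Lu>1$, they give $T\gtrsim a^2S_*/\epsilon\gtrsim a^2LF_0/\epsilon^2$. For small $\epsilon$ this exceeds the claimed bound.

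**Fixed ratios.** Use the construction with $h=1$. Every worker is always active, so (20) gives $c_j(t)\ge(t-t_0)/(2\sqrt2)$ for each starved worker. By (19), inequality (17) also holds with left side $\gamma ak(t-t_0)$. Since $t_*\ge S_*$, inequality (22) then holds with $k$ in place of $\sqrt k$. The same two cases, with $aku\ge\zeta k^2p_{2k}/(32B)$, prove the claim.

**The criterion of Theorem 2.** Take $s_0=R_0/2$ and $g=16\epsilon/R_0$. The minimizer $-(2g/L)\mathbf o$ is within distance $R_0$ of $\mathbf x_0$ for small $\epsilon$. Before $t_*$ we have $f(\mathbf x_t)-f^*\ge4\epsilon$, so again $t_*\le T/4$. The first bound in (21) becomes $\gamma S_*\ge R_0^2/(64\epsilon)$.

Since $\frac{L^2}4\|\mathbf x^\perp\|^2\le L(f(\mathbf x)-f^*)$, inequality (22) holds with $L\epsilon$ in place of $\epsilon$. The two cases give $T\gtrsim\sqrt LR_0^2a\sqrt k\,u/\epsilon^{3/2}$ and $T\gtrsim a^2R_0^2/\epsilon^2$, respectively. For fixed ratios, $k$ again replaces $\sqrt k$. ∎

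## V. Evaluation

Our evaluation is analytical, and we report no training experiments. Table I applies (3) and Theorems 1 and 4 to four distributions of worker sizes.

TABLE I: Order of $B$ times the coefficient of $LF_0\zeta/\epsilon^{3/2}$, for $B\le1/2$ and $n\ge16$.

| Weights | Bound (1) is at least | Lower bound, fixed ratios | **Algorithm 2** | Lower bound, all ratios |
|---|---|---|---|---|
| Equal | $n^{3/2}$ | $n$ | $\sqrt n\log n$ | $\sqrt n\log n$ |
| $p_i\propto i^{-1}$ | $n^{3/2}/\log n$ | $n/\log n$ | $\sqrt n$ | $\sqrt n$ |
| $p_i\propto i^{-3/2}$ | $n\log^{3/2}n$ | $\sqrt n$ | $\log^{5/2}n$ | $\log n$ |
| $p_i\propto i^{-2}$ | $n$ | $1$ | $1$ | $1$ |

In the first three rows, bursts are polynomially better in the worst case than every fixed allocation. Our coefficient is optimal in all rows except the third, where a polylogarithmic gap remains.

## VI. Related Works

**Data-aware allocation:** The allocation problem and the exponent $2/3$ come from Lu et al. [1], [2], whose analysis builds on [3], [4]. Their ratios are fixed. Berg Thomsen et al. [6] give tight rates for classical error feedback when the local minimizers coincide, and exhibit cycles when they do not. Theorem 4 also uses worst-case compressor responses, and it quantifies their cost under a shared budget.

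**Sampling and shuffling:** Partial participation is treated as a form of compression in [7] and is combined with error feedback in [8]. In our setting, silent workers keep accumulating gradients. A term $\sqrt n\,\zeta/\epsilon^{3/2}$ is known for random reshuffling [9] and for shuffled asynchronous SGD [10]. These are the closest analogues of our case of equal weights with $B=1$. Lower bounds for arbitrary permutations appear in [11]. The analyses in [9]–[11] do not cover biased compression under a shared budget. Repeated compression to make a residual exponentially small is the mechanism of NEOLITHIC [12]. We apply that idea to a few workers at a time while training continues.

**Changing the update or the compressor:** EF21 [13], its momentum variant [14] and EControl [15] remove the heterogeneity term by adding state and changing the update. Shared linear compressors also remove it [3]. Independent unbiased compressors give a $\sqrt n$ gain in MARINA [16]. We do not claim to dominate these methods. Our results concern the unchanged D-EF-SGD update with arbitrary relative compressors, which is the setting of [1].

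## VII. Conclusion

Redistributing the budget over time reduces the dominant heterogeneity coefficient of D-EF-SGD from $\sqrt n\,\Phi$ to $V$. For comparable weights, with $B\le1/2$ or $1\le B\ll n$, this coefficient is optimal among all allocations in the non-convex and convex cases. Fixed ratios lose a factor of at least order $\sqrt n/\ell_n$.

The lower bound uses constant stepsizes, high dimension and worst-case compressors, so it does not show the same separation for Top-$k$ specifically. Logarithmic gaps remain for some weights and for $1/2<B<1$. We have not proved a strongly convex lower bound.
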